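# Explicit Solvability of the Optimal Bandwidth Matrix Problem for Multivariate Kernel Density Estimate

Claude

*Autonomous unpublished manuscript*

## Introduction

For a univariate kernel density estimate, the bandwidth minimizing the asymptotic mean integrated square error (AMISE) is an explicit function of one density functional. Similar formulas are known for a diagonal $2\times2$ bandwidth matrix and for special densities such as the normal one (Wand (1992), Wand and Jones (1995)). Otherwise the minimum is found numerically (Duong and Hazelton (2003), Chacón and Duong (2010)). Horová et al. (2011) start from the assertion that the equation for the optimal full matrix has no explicit solution. They therefore keep only the balance between variance and square bias, and take the shape of the matrix from Scott's rule. We know of no proof of that assertion, and we ask when it is true.

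For second order kernels it is false in dimension $d=2$, where we give a closed formula, and true in every dimension $d\ge3$. The shape of the optimal full matrix is an algebraic function of the density functionals. Its degree is $3,14,102,1164,\ldots$ for $d=2,3,4,5,\ldots$ and grows as $(\pi/2)^{d^2/2+o(d^2)}$. More generally, we find the degree for every block diagonal class of matrices and every even kernel order, assuming spherically symmetric leading moments. The Galois group is always the full symmetric group. Consequently, exactly four of these multivariate problems can be solved by radicals, and the others cannot be solved even by quadratures.

Galois theory was applied to optimization problems by Bajaj (1988). For diagonal matrices and second order kernels our equation is that of symmetric Sinkhorn scaling, for which Ekhad and Zeilberger (2019) found a quartic when $d=3$ (see also Rowland and Wu (2024)). For full matrices it involves the graph of matrix inversion. The multidegrees of this graph are Schubert's characteristic numbers of quadrics (see Manivel et al. (2020)), and for instance $14=1+2+4+4+2+1$. We compute degrees by the method of Kazarnovskii (1987) and Brion (1989), and Galois groups by the strategy of Harris (1979). The main task is to make these methods work for density functionals, which form a fully symmetric tensor and so do not give a general system of equations.

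## Multivariate kernel density estimation

For a sample $\mathbf X_1,\ldots,\mathbf X_n$ from a density $f$ on $\mathbf R^d$, $d\ge2$, consider

$$\hat f(\mathbf x,H)=n^{-1}|H|^{-1/2}\sum_{i=1}^nK\big(H^{-1/2}(\mathbf x-\mathbf X_i)\big).$$

The following assumptions and notation are used throughout.

- $K$ has even order $k\ge2$. That is, $\int K=1$, $V(K)=\int K^2<\infty$, and $\int(\mathbf t^T\mathbf x)^jK(\mathbf x)d\mathbf x$ equals $0$ for $0<j<k$ and $\beta_k|\mathbf t|^k$ for $j=k$, where $\beta_k\ne0$. For $k=2$ these are the usual conditions.
- $\mathcal L$ is the space of symmetric block diagonal matrices with blocks of sizes $d_1,\ldots,d_r$, and $m=\dim\mathcal L$. Full matrices correspond to $r=1$ and diagonal ones to $r=d$.
- $q_H(\mathbf t)=\mathbf t^TH\mathbf t$. For a polynomial $p$ we write $p\mathcal L=\{p\,q_B:B\in\mathcal L\}$.
- The characteristic function $\varphi$ of $f$ satisfies $\int|\mathbf t|^{2k}|\varphi|^2<\infty$. For a form (homogeneous polynomial) $p$ of degree $2k$,
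$$\psi(p)=(2\pi)^{-d}\int p(\mathbf t)|\varphi(\mathbf t)|^2d\mathbf t.$$

The values of $\psi$ on monomials are the integrals of products of two $k$-th order partial derivatives of $f$. These are the functionals estimated by plug-in methods. By Parseval's identity,

$$\mathrm{AMISE}(H)=\underbrace{n^{-1}|H|^{-1/2}V(K)}_{AIvar}+\underbrace{\frac{\beta_k^2}{k!^2}\,\psi(q_H^k)}_{AIbias^2}.\tag{1}$$

### Choice of optimal bandwidth

Let $H_{AMISE}$ minimize (1) over the positive definite matrices in $\mathcal L$. The *shape* of a matrix is its class up to a scalar factor.

**Lemma.** *The system*

$$\psi(q_H^{k-1}q_B)=\operatorname{tr}(H^{-1}B)\qquad\text{for all }B\in\mathcal L\tag{2}$$

*has exactly one positive definite solution $G\in\mathcal L$, and*

$$H_{AMISE}=\left(\frac{k!^2\,V(K)}{2k\beta_k^2\,n\,|G|^{1/2}}\right)^{2/(d+2k)}G.$$

*Proof.* System (2) describes the stationary points of

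$$F(H)=k^{-1}\psi(q_H^k)-\log|H|.$$

Since $\psi(q_H^k)^{1/k}$ is a norm of $H$, the function $F$ is strictly convex on the positive definite cone. It tends to infinity at the boundary and at infinity, so $G$ exists and is unique.

The minima of $F$ and of (1) along the ray through $H$ are both strictly increasing functions of $\psi(q_H^k)/|H|^{k/d}$. Hence $H_{AMISE}$ is a multiple of $G$. The factor follows from $\psi(q_G^k)=d$ and the balance relation $AIvar=(2k/d)AIbias^2$. ∎

The balance relation thus gives the scale, and the question concerns only the shape.

## Bivariate full bandwidth matrix

Let $d=k=2$ and $\psi_j=\psi(t_1^{4-j}t_2^j)$. With subscripts of $f$ denoting derivatives,

$$\psi_0=\int f_{11}^2,\quad\psi_1=\int f_{11}f_{12},\quad\psi_2=\int f_{12}^2,\quad\psi_3=\int f_{12}f_{22},\quad\psi_4=\int f_{22}^2.$$

Put

$$\Psi(\lambda)=\begin{pmatrix}\psi_0&\psi_1&\psi_2-2\lambda\\ \psi_1&\psi_2+\lambda&\psi_3\\ \psi_2-2\lambda&\psi_3&\psi_4\end{pmatrix},\qquad g_2=\psi_0\psi_4-4\psi_1\psi_3+3\psi_2^2,\qquad g_3=|\Psi(0)|.$$

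Then $|\Psi(\lambda)|=g_3+g_2\lambda-4\lambda^3$, the classical resolvent cubic of a binary quartic.

**Theorem 1.** *Let $d=k=2$, and define*

$$\lambda=\sqrt{g_2/3}\;\cos\Big(\tfrac13\arccos\big(g_3(3/g_2)^{3/2}\big)\Big).$$

*Let $S$ be the symmetric matrix with entries*

$$s_{11}=\psi_1\psi_3+(2\lambda-\psi_2)(\lambda+\psi_2),\quad s_{12}=\tfrac12\big(\psi_1(\psi_2-2\lambda)-\psi_0\psi_3\big),\quad s_{22}=\psi_0(\lambda+\psi_2)-\psi_1^2.$$

*Then the optimal full matrix and its error are*

$$H_{AMISE}=\left(\frac{V(K)}{2\beta_2^2\lambda n}\right)^{1/3}\frac{S}{|S|^{1/2}},\qquad \mathrm{AMISE}(H_{AMISE})=3\left(\frac{\beta_2^2\lambda V(K)^2}{4n^2}\right)^{1/3}.$$

*Proof.* For $\mathbf u=(h_{11},2h_{12},h_{22})^T$ and any $z$,

$$\mathbf u^T\Psi(z)\mathbf u=\psi(q_H^2)-4z|H|.$$

The quadratic form $\psi(q_H^2)$ is positive definite, and $|H|$ has signature $(+,-,-)$. In suitable coordinates, $\psi(q_H^2)=\sum y_i^2$ and $4|H|=\sum y_i^2/\lambda_i$, where the $\lambda_i$ are the roots of the cubic. So the roots are real and exactly one is positive. By the trigonometric solution of the cubic, it is the stated $\lambda$.

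It follows that $\psi(q_H^2)\ge4\lambda|H|$, with equality exactly on the line $\ker\Psi(\lambda)$. Nonzero matrices on this line have $|H|>0$. The cross product of the first two rows of $\Psi(\lambda)$ lies on the line and equals $(s_{11},2s_{12},s_{22})$. Since $s_{22}>0$, the matrix $S$ is positive definite. It remains to minimize $n^{-1}V(K)|H|^{-1/2}+\beta_2^2\lambda|H|$ over $|H|$. ∎

**Remark.** The proof uses only positive definiteness of $\Psi(0)$. The formula therefore replaces the numerical minimization in a bivariate plug-in selector whenever the estimate of $\Psi(0)$ is positive definite.

## General dimension and kernel order

From now on $\mathcal L$ consists of complex matrices, and $X$ is the set of its invertible elements. We let $\psi$ range over the space $\mathcal P$ of all linear functionals on complex forms of degree $2k$, and put $M=\dim\mathcal P$. "General" means outside a proper algebraic subset.

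If $H\in X$ solves (2), then $cH$ solves it exactly when $c^k=1$. So each shape accounts for $k$ solutions. With $x^\pm=\max(\pm x,0)$, define

$$J_k(p)=\int_{x_1>\cdots>x_p}\ \prod_{i<j}\frac{2(x_i-x_j)}{j-i}\ \exp\Big(-\sum_{i=1}^p\Big(\frac{x_i^+}{k-1}+x_i^-\Big)\Big)d\mathbf x,\qquad N=\frac1k\prod_{l=1}^rJ_k(d_l).\tag{3}$$

**Theorem 2.** *Let $d\ge2$, let $k\ge2$ be even, and let the block sizes be arbitrary.*

*(a) For general $\psi$, the solutions of (2) have exactly $N$ shapes.*

*(b) For general $\psi$, the ratio $\rho=h_{11}/h_{22}$ takes $N$ distinct values on these shapes. The monic polynomial $\Pi_\psi$ with these roots has coefficients in $\mathbf Q(\psi)$, and its Galois group over $\mathbf C(\psi)$ is the symmetric group $S_N$.*

*(c) For full matrices and $k=2$, we have $d^{-2}\log N\to\frac12\log(\pi/2)$ as $d\to\infty$.*

A function is *representable by quadratures* if it is obtained from rational functions by finitely many arithmetic operations, exponentiations and integrations. This includes radicals, logarithms, and trigonometric functions and their inverses.

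**Corollary.** *For general $\psi$, the matrix $H_{AMISE}$ is expressible by radicals in $\psi$, $n$, $V(K)$ and $\beta_k$ in exactly the following cases.*

| $d$ | $k$ | Class | $N$ |
|---|---|---|---|
| 2 | 2 | diagonal | 2 |
| 2 | 2 | full | 3 |
| 2 | 4 | diagonal | 4 |
| 3 | 2 | diagonal | 4 |

*In every other case covered by Theorem 2 the following statements hold.*

*(i) The functionals $\psi$ of densities form a set with nonempty interior among the real functionals. On no nonempty open part of this set is $\rho(H_{AMISE})$ representable by quadratures.*

*(ii) There is a finite mixture of centred normal densities, with rational weights and rational covariance matrices, for which $\rho(H_{AMISE})$ is an algebraic number not expressible by radicals.*

The proofs use two facts repeatedly. For a nonzero form $p$ of degree $2k-2$, prescribing $\psi$ on $p\mathcal L$ imposes $m$ independent conditions. For $H\in X$, the form $q_H$ is squarefree, and it is irreducible if $d\ge3$.

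### Number of solutions

*Proof of Theorem 2(a).* Map $H\in X$ to $(v(H),H^{-1})$, where $v(H)$ lists the monomials of degree $k-1$ in the $m$ free entries of $H$. These coordinates generate the ring $R$ of regular functions on $X$, because

$$h_{ij}=h_{ij}\big(\operatorname{tr}(HH^{-1})/d\big)^{k-2},\qquad 1/|H|=|H^{-1}|.$$

Hence $X$ is embedded as a closed affine variety $Y$ of dimension $m$, and (2) is a section of $Y$ by $m$ hyperplanes.

**Step 1: the number of solutions is the degree of $Y$.** The points at infinity of the projective closure $\bar Y$ form a variety of dimension $m-1$. They have the form $[v(C):W]$ with $C,W\in\mathcal L$ and

$$CW=0.\tag{4}$$

Indeed, if $C\neq0$, then $C=\lim\epsilon_jH_j$ and $W=\lim\epsilon_j^{k-1}H_j^{-1}$ for some $\epsilon_j\to0$.

Such a point is a *solution at infinity* if

$$\psi(q_C^{k-1}q_B)=\operatorname{tr}(WB)\qquad\text{for all }B\in\mathcal L.\tag{5}$$

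Here $C=0$ would force $W=0$, which is impossible. So (5) imposes $m$ independent conditions on $\psi$. The functionals having a solution at infinity therefore form a closed set of dimension at most $M-1$.

Let $Z\subset\mathcal P\times X$ be defined by (2). It is a bundle of affine spaces over $X$, so it is smooth and irreducible of dimension $M$. Call a solution *singular* if the Hessian

$$F''[A,B]=(k-1)\psi(q_H^{k-2}q_Aq_B)+\operatorname{tr}(H^{-1}AH^{-1}B)\tag{6}$$

is degenerate on $\mathcal L$. Singular solutions are the critical points of $Z\to\mathcal P$. By Sard's theorem, a general $\psi$ has none.

Let $\mathcal B\ne\mathcal P$ be the Zariski closure of the set of $\psi$ having a singular solution or a solution at infinity. For $\psi\notin\mathcal B$, Bézout's theorem gives exactly $\deg\bar Y$ solutions.

**Step 2: the degree.** Let $R_s\subset R$ consist of the polynomials of degree at most $s$ in the coordinates of $Y$. Then

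$$\dim R_s\sim\deg\bar Y\cdot s^m/m!.$$

The group $\prod_l GL(d_l)$ acts on $R$ by the substitutions $H\mapsto g^THg$ and preserves each $R_s$. The orbit of $I_d$ under upper triangular matrices is dense in $X$. So a highest weight vector is determined up to a factor by its weight. This weight is even, because diagonal sign matrices fix $I_d$. It thus has the form $2\mu$, with $\mu\in\mathbf Z^d$ nonincreasing within each block.

Every such weight occurs. A highest weight vector is a product of leading principal minors of the blocks of $H$ and trailing principal minors of the blocks of $H^{-1}$, of degree $\sum\mu_i^+$ in $H$ and $\sum\mu_i^-$ in $H^{-1}$. We obtain the classical decomposition $R=\bigoplus_\mu E_{2\mu}$ into distinct irreducible modules.

Put $\|\mu\|=\sum_i\big(\mu_i^+/(k-1)+\mu_i^-\big)$. This function is subadditive, and each coordinate of $Y$ has a weight $2\nu$ with $\|\nu\|=1$. Hence $E_{2\mu}\subset R_s$ implies $\|\mu\|\le s$.

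Conversely, multiply the highest weight vector by $(\operatorname{tr}(HH^{-1})/d)^j=1$, choosing $0\le j\le k-2$ so that its degree in $H$ becomes divisible by $k-1$. This shows that $E_{2\mu}\subset R_s$ whenever $\|\mu\|\le s-k$.

By Weyl's dimension formula, $\dim E_{2\mu}$ is a polynomial in $\mu$ with leading part

$$\omega(\mu)=\prod\frac{2(\mu_i-\mu_j)}{j-i},$$

where the product runs over pairs $i<j$ in the same block. Its degree is $m-d$. Riemann sums and homogeneity now give

$$\deg\bar Y=m!\int_{\|\mathbf x\|\le1}\omega(\mathbf x)d\mathbf x=\int\omega(\mathbf x)e^{-\|\mathbf x\|}d\mathbf x,$$

both integrals being over vectors decreasing within each block. The last integral factorizes and equals $kN$. ∎

### The Galois group

*Proof of Theorem 2(b).* The shapes form an $N$-sheeted covering of $\mathcal P\setminus\mathcal B$. Its monodromy group $\Gamma$ is the Galois group of the problem (Harris (1979)). It is transitive because $Z$ is irreducible.

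We show that $\Gamma=S_N$ and that, for general $\psi$, some two shapes have different values of $\rho$. By double transitivity all $N$ values are then different. The coefficients of $\Pi_\psi$ lie in $\mathbf Q(\psi)$ because (2) is defined over $\mathbf Q$.

**Step 1: the case $d=k=2$.** In the diagonal class the two shapes have $\rho=\pm(\psi_4/\psi_0)^{1/2}$, which proves the claim.

In the full class, (2) reads $\Psi(\lambda)\mathbf u=0$ with $\lambda=1/(2|H|)$. The three shapes thus correspond to the roots of the resolvent cubic. Its discriminant is a constant multiple of $g_2^3-27g_3^2$, the discriminant of a binary quartic, which is irreducible and hence not a square. So $\Gamma=S_3$. If $\psi_1=\psi_3=0$ and the other functionals are general, the two diagonal shapes above belong to simple roots. They have different ratios, and this persists under perturbation.

In the remaining steps, either $k\ge4$, or $k=2$ and $d\ge3$. Put $A_0=\operatorname{diag}(d-1,-1,\ldots,-1)$.

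**Step 2: $\Gamma$ is doubly transitive.** We must show that the covering formed by ordered pairs of distinct shapes is irreducible. All its components have dimension $M$.

Let $H_1,H_2\in X$ be nonproportional. Requiring both to solve (2) prescribes $\psi$ on $q_{H_1}^{k-1}\mathcal L$ and on $q_{H_2}^{k-1}\mathcal L$.

If $k\ge4$, these spaces meet only in $0$. Indeed, some irreducible factor of $q_{H_1}$ does not divide $q_{H_2}$, and its $(k-1)$-th power cannot divide a nonzero quadratic form. The triples $(\psi,H_1,H_2)$ therefore form an affine bundle over an open subset of $X\times X$, which is irreducible.

If $k=2$, the spaces meet in the line spanned by $q_{H_1}q_{H_2}$. The two prescriptions agree there exactly when $a=b$, where

$$a=\operatorname{tr}(H_1^{-1}H_2),\qquad b=\operatorname{tr}(H_2^{-1}H_1).$$

In that case they impose $2m-1$ conditions on $\psi$.

The hypersurface $a=0$ is irreducible, being an open subset of a vector bundle over $X$. It contains the point $(I_d,A_0)$, at which $b\ne0$. So the locus $a=b=0$ has dimension at most $2m-2$. The triples above it have dimension at most $M-1$ and contribute no component.

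If $ab\ne0$, the matrix $H_1$ and the shape of $H_2$ determine $H_2$ up to sign through $a=b$. The sign does not affect the conditions on $\psi$. Thus the triples $(\psi,H_1,\text{shape of }H_2)$ form an affine bundle over an open subset of $X\times\mathbf P(\mathcal L)$, which is again irreducible.

This proves double transitivity. In both cases a general pair of shapes occurs, so the two values of $\rho$ are in general different.

**Step 3: a family of double solutions.** Let $T$ be the set of triples $(\psi,H,A)$ such that $H,A\in X$, the forms $q_H,q_A$ are coprime, $H$ solves (2), and $F''[A,\cdot]=0$. Here $A$ is taken up to a scalar factor.

These equations prescribe $\psi$ on $q_H^{k-1}\mathcal L$ and on $q_H^{k-2}q_A\mathcal L$. The two spaces meet in the line spanned by $q_H^{k-1}q_A$. By (2) and (6), the prescriptions agree there exactly when $\operatorname{tr}(H^{-1}A)=0$. Hence $T$ is irreducible, of dimension

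$$m+(m-2)+(M-2m+1)=M-1.$$

We claim that a general point of $T$ has the following properties.

- (P1) The kernel of $F''$ is spanned by $A$.
- (P2) $F'''[A,A,A]\ne0$.
- (P3) If $k=2$, then $(H^{-1}A)^2$ is not a scalar matrix.

Each condition is open, so one example for each is enough.

For (P1), take $H=I_d$ and $A=\operatorname{diag}(\mathbf a)$, where $\mathbf a$ is a real unit vector with $\sum a_i=0$, all $a_i\neq0$, and $2ka_ia_j\ne1$ for $i\ne j$. A general unit vector with zero sum has these properties. Set

$$\psi(q_H^{k-2}t_i^2t_j^2)=\delta_{ij}-\frac{k}{k-1}a_ia_j.$$

Set $\psi(q_H^{k-2}p)=0$ for all other quartic monomials $p$, and extend $\psi$ linearly. Then (2) holds. On diagonal matrices, $F''$ has the matrix $k(I_d-\mathbf a\mathbf a^T)$. Each off-diagonal coordinate $h_{ij}$ contributes a separate $1\times1$ block $2-4ka_ia_j\ne0$. This gives (P1).

If $k=2$, then $F'''[A,A,A]=-2\operatorname{tr}\big((H^{-1}A)^3\big)$, and the pair $(I_d,A_0)$ gives (P2) and (P3). If $k\ge4$, the third derivative has the additional term $(k-1)(k-2)\psi(q_H^{k-3}q_A^3)$. Its value can be chosen freely, because $q_H^{k-2}$ does not divide $q_H^{k-3}q_A^3$. This proves the claim.

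Fix a point with these properties and write nearby matrices as $H+xA+y$, with $y$ in a complement of $A$. By (P1), the implicit function theorem eliminates $y$ from (2). One equation $\gamma(x,\psi')=0$ remains, for $\psi'$ near $\psi$. At $(0,\psi)$ it satisfies

$$\gamma=\gamma_x=0,\qquad\gamma_{xx}=F'''[A,A,A]\neq0,\qquad d_\psi\gamma(\chi)=\chi(q_H^{k-1}q_A).$$

By Weierstrass preparation, the equation is equivalent to

$$(x-x_0(\psi'))^2=\delta(\psi'),\tag{7}$$

where $\delta(\psi)=0$ and $d\delta$ is a nonzero multiple of $\chi\mapsto\chi(q_H^{k-1}q_A)$. A small loop around the hypersurface $\delta=0$ exchanges two solutions near $H$. Their shapes differ, since distinct proportional solutions differ by a $k$-th root of unity.

**Step 4: the loop moves no other shape.** By (7), the solution $H$ is isolated, and by (P1) it determines $A$. So the closure $\Delta$ of the image of $T$ in $\mathcal P$ has dimension $M-1$ and is a component of $\mathcal B$.

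Choose $(\psi,H,A)$ general in $T$. Then $\psi$ is a smooth point of $\mathcal B$. Near $\psi$, the sets $\mathcal B$, $\Delta$ and $\{\delta=0\}$ coincide, with tangent hyperplane

$$\Theta=\{\chi\in\mathcal P:\chi(q_H^{k-1}q_A)=0\}.$$

We may also assume that, at every point of $Z$ above $\psi$, each $\chi\in\Theta$ lifts to a tangent vector of $Z$. To see this, split the preimage of $\Delta$ into finitely many smooth varieties and apply Sard's theorem to their maps to $\Delta$.

Suppose that $C$ is a singular solution for $\psi$, or that $[v(C):W]$ is a solution at infinity. We show that in either case

$$q_C^{k-1}\ \text{ divides }\ q_H^{k-1}q_A.\tag{8}$$

In the first case, let $A'\neq0$ lie in the kernel of the Hessian at $C$. Differentiate (2) along a lift of $\chi\in\Theta$ and take $B=A'$. This gives $\chi(q_C^{k-1}q_{A'})=0$ for all $\chi\in\Theta$. So $q_C^{k-1}q_{A'}$ is proportional to $q_H^{k-1}q_A$.

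In the second case, (5) is preserved when we add to $\psi$ any functional vanishing on $q_C^{k-1}\mathcal L$. The resulting affine space lies in $\mathcal B$, so all such functionals lie in $\Theta$. Hence $q_H^{k-1}q_A\in q_C^{k-1}\mathcal L$. This proves (8).

The product $q_Hq_A$ is squarefree, and both factors are irreducible when $k=2$. By unique factorization, (8) leaves two possibilities: $C$ is proportional to $H$, or $k=2$ and $C$ is proportional to $A$. In particular, $C$ is invertible.

For a solution at infinity, (4) now gives $W=0$, so $\psi$ vanishes on $q_C^{k-1}\mathcal L$. This contradicts (2) if $C$ is proportional to $H$. It contradicts $F''[A,\cdot]=0$ if $k=2$ and $C$ is proportional to $A$.

For a singular solution $C=cA$ with $k=2$, equations (2) and (6) give $c^{-2}A^{-1}=-H^{-1}AH^{-1}$. This contradicts (P3).

Thus $\psi$ has no solution at infinity, and its only singular solutions are multiples of $H$. All other solutions continue holomorphically to a neighbourhood of $\psi$. By compactness of $\bar Y$, no further solutions appear nearby. The loop of Step 3 therefore acts as a transposition of shapes.

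A doubly transitive group containing one transposition contains all of them. Hence $\Gamma=S_N$. ∎

### Growth of the degree

*Proof of Theorem 2(c).* Symmetrize (3) and substitute $x_i=d\cdot y_i$. This gives

$$2N=\frac{2^{d(d-1)/2}\,d^{\,d(d+1)/2}}{\prod_{j=1}^dj!}\int_{\mathbf R^d}\prod_{i<j}|y_i-y_j|\;e^{-d\sum|y_i|}\,d\mathbf y.$$

By Stirling's formula, the logarithm of the prefactor is $d^2(\frac12\log2+\frac34)+o(d^2)$. The logarithm of the integral is $-\frac12d^2\mathcal E+o(d^2)$, where

$$\mathcal E=\min_\sigma\Big\{2\int|y|\,d\sigma(y)-\iint\log|x-y|\,d\sigma(x)d\sigma(y)\Big\}$$

and $\sigma$ runs over probability measures (Anderson et al. (2010), Section 2.6).

The minimizer is the Ullman distribution (Saff and Totik (1997), Section IV.5). Here it is the mixture of the arcsine laws on $[-u,u]$, with $u$ uniform on $(0,\pi/2)$. It satisfies $\int|y|d\sigma=\frac12$ and

$$\int\log|x-y|\,d\sigma(y)=|x|+\log(\pi/4)-1,\qquad|x|\le\pi/2.$$

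Hence $\mathcal E=\frac32-\log(\pi/4)$, and the limit follows. ∎

### Solvable and unsolvable cases

*Proof of the Corollary.* Direct integration gives $J_k(1)=k$ and $J_k(2)=k(k^2-k+1)$. If $b$ blocks have size two and the others have size one, then

$$N=k^{r-1}(k^2-k+1)^b.$$

This is at most $4$ exactly in the four listed cases.

Next consider the full class in dimension $p\ge3$. The coordinates of $Y$ and the constant $1$ are linearly independent. An irreducible projective variety lying in no hyperplane has degree greater than its codimension, so

$$J_k(p)>\binom{m+k-2}{k-1},\qquad m=p(p+1)/2.$$

The right side exceeds $4k$ unless $(k,p)=(2,3)$, and $J_2(3)=28$ by the next section. Since every factor $J_k(d_l)$ is at least $k$, a block of size three or more forces $N\ge5$.

If $N\le4$, the group $S_N$ is solvable, so the shape is expressible by radicals. The scale follows from $\psi(q_G^k)=d$ and the Lemma.

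Now let $N\ge5$. For rational positive definite matrices $\Sigma_1,\ldots,\Sigma_L$ and $\mathbf w\in\mathbf C^L$, put

$$\varphi_{\mathbf w}(\mathbf t)=\sum_{l=1}^Lw_le^{-\mathbf t^T\Sigma_l\mathbf t/2},\qquad\psi_{\mathbf w}(p)=(2\pi)^{-d}\int p\,\varphi_{\mathbf w}^2.$$

Take $\Sigma_1=I_d$, $\Sigma_2=2I_d$ and $\mathbf w^0=(1,z,0,\ldots,0)$, where $z$ is a complex root of the quadratic equation $\int|\mathbf t|^{2k}\varphi_{\mathbf w^0}^2=0$. Since $\varphi_{\mathbf w^0}$ is radial, $\psi_{\mathbf w^0}=0$.

The functionals $p\mapsto\int p\,\varphi_{\mathbf w^0}e^{-\mathbf t^T\Sigma\mathbf t/2}$, with $\Sigma$ rational and positive definite, span $\mathcal P$. Indeed, suppose that they all vanish at $p$. By continuity the same holds for real positive definite $\Sigma$. Differentiation in $\Sigma$ shows that all moments of the even function $p\,\varphi_{\mathbf w^0}e^{-|\mathbf t|^2/2}$ vanish. This function has Gaussian decay, so $p=0$. We can therefore choose $\Sigma_3,\ldots,\Sigma_L$ so that $\mathbf w\mapsto\psi_{\mathbf w}$ is a submersion at $\mathbf w^0$.

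*(i)* This polynomial map is then also a submersion at some real vector with positive entries. So the images of such vectors contain a real open set. Normalizing the weights changes $\psi$ by a positive factor, which a dilation of the density can undo. Hence every point of this open set comes from a density.

On any open set of attained functionals, $\rho(H_{AMISE})$ is a branch of the algebraic function defined by $\Pi_\psi$. An algebraic function with unsolvable monodromy group is not representable by quadratures (Khovanskii (2014)). This proves (i).

*(ii)* The shapes do not change when $\psi$ is multiplied by a nonzero scalar. Hence every element of $\Gamma$ is induced by a loop in an arbitrarily small neighbourhood of $0\in\mathcal P$. Such loops lift through a local section of the submersion at $\mathbf w^0$. Therefore $\Pi_{\psi_{\mathbf w}}$ has Galois group $S_N$ over $\mathbf C(\mathbf w)$.

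The coefficients of the quadratic map $(2\pi)^{d/2}\psi_{\mathbf w}$ lie in the number field $\mathbf F$ generated by the numbers $|\Sigma_i+\Sigma_j|^{1/2}$. So $\Pi_{\psi_{\mathbf w}}$ is defined over $\mathbf F(\mathbf w)$ and has group $S_N$ over that field too.

By Hilbert's irreducibility theorem (Lang (1983), Chapter 9), the vectors $\mathbf w\in\mathbf Q^L$ for which the specialized polynomial has group $S_N$ over $\mathbf F$ are dense in $\mathbf R^L$. Choose a general one with positive entries and normalize it to sum one. For the resulting mixture, $\rho(H_{AMISE})$ is a root of an irreducible polynomial over $\mathbf F$ with unsolvable Galois group. ∎

## Computations

The polynomial factor in (3) is, up to sign, the determinant of the functions $(2x)^i/i!$, $0\le i<p$, evaluated at $x_1,\ldots,x_p$. For $k=2$ put $u_i(x)=(2x)^ie^{-|x|}/i!$. By the formula of de Bruijn (1955), $J_2(p)$ is the Pfaffian of the matrix

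$$a_{ij}=\iint\operatorname{sign}(y-x)\,u_i(x)u_j(y)\,dx\,dy,\qquad0\le i,j<p,$$

bordered by the integrals $\int u_i$ when $p$ is odd. The entries with $i+j$ even vanish, and

$$a_{ij}=2\sum_{l=0}^j\binom{i+j+1}{l}\qquad(i\text{ even},\ j\text{ odd}).$$

Thus $J_2(p)$ is the absolute value of the determinant of these entries, with the additional column $(2^{i+1})$ when $p$ is odd. For example,

$$J_2(3)=6\cdot8-10\cdot2=28,\qquad J_2(4)=6\cdot84-10\cdot30=204.$$

| $d$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Diagonal matrix | **2** | **4** | 8 | 16 | 32 |
| Full matrix | **3** | 14 | 102 | 1164 | 20820 |

*Degree $N$ of the optimal shape for a second order kernel. Cases solvable by radicals are in bold.*

## Keywords

bandwidth matrix, multivariate kernel estimate, explicit solution, algebraic degree, Galois group
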